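# Bayesian Dynamic Pricing in Queues with Unknown Delay Costs: Policy Structure and a Sharp Learning Criterion for Every Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted revenue maximization in an observable $M/M/1$ queue with patient and impatient customers, the model of Afèche and Ata (2013). Their Bayesian theorems cover a buffer of size two and a two-point prior. We allow any finite or infinite buffer. Under known demand, we prove that a nested threshold policy is optimal for all parameter values and every distribution of positive delay costs. When the fraction of patient customers is unknown, we prove two main results for every prior on $(0,1)$. First, pricing high is optimal at each queue length where the threshold policies of all possible scenarios price high. Second, an explicit condition is necessary and sufficient for prices to converge almost surely to the optimal ones. Counterexamples show that the first result does not extend to pricing low or to rejecting, so the zone structure previously observed numerically fails in general. For nondegenerate two-point priors under which learning can fail, we find the exact asymptotics of the belief threshold as the discount rate vanishes.

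*Key words:* Bayesian learning; dynamic pricing; incomplete learning; nested thresholds; queueing

## 1. Introduction

A provider who does not know how much her customers mind waiting can find out only by posting prices that some of them refuse. Afèche and Ata (2013), henceforth AA, formulate this problem for a queue with an unknown fraction $q$ of patient customers. For a system that holds two customers and a prior with two scenarios, they prove that the optimal policy has a belief threshold and that learning may stop too early (their Propositions 3 and 6).

For a general buffer they prove a nested threshold structure (their Proposition 5) when $q$ is known and
$$\frac{1-q}{q}\,\frac{\lambda-\beta}{\beta}\le\frac{c_H-c_L}{c_H}.\tag{1}$$
The notation is defined in §3. In their leading example, (1) requires $q\ge18/19$. Their description of the Bayesian policy for a general buffer rests on numerical observations.

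This paper takes up two questions for general buffers. Which features of the full-information policies survive when the provider must learn? Exactly when do her prices end up optimal? We make four contributions.

1. We remove condition (1) and allow any distribution of positive delay costs (Proposition 1).
2. For two customer types and any prior, we establish the zone of belief-independent high pricing that AA observe numerically (Propositions 2 and 3). We show that their belief-independent low-price and rejection zones can both fail (Proposition 4).
3. We give a necessary and sufficient condition for almost sure price convergence, for any buffer and any prior on $(0,1)$ (Propositions 5 and 6).
4. For two-point priors in the nondegenerate incomplete learning regime, we identify the belief threshold to first order in the discount rate $\beta$. The probability of incomplete learning is then of exact order $\beta$ (Proposition 7).

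## 2. Literature Review

Our model is that of AA, which descends from Naor (1969). Two other streams of work are relevant.

*Pricing and admission control under known demand.* Chen and Frank (2001) and Borgs et al. (2014) analyze state-dependent pricing with a common delay cost. Feinberg and Yang (2011) prove that trunk reservation is optimal when holding costs depend on the customer type. Feinberg and Yang (2016) treat pricing with type-independent holding costs. These two papers study average rewards and related criteria. With discounting and delay costs deducted from the price at admission, AA point out that the value function is not concave. We replace concavity by an argument that counts sign changes, in the spirit of the variation-diminishing property (Karlin 1968).

*Learning while earning.* Incomplete learning goes back to Rothschild (1974). Easley and Kiefer (1988) study the limits of beliefs under optimal experimentation, and Fudenberg and He (2026) study very patient decision makers. Chen et al. (2026) learn threshold pricing policies for a queue under a regret criterion. We study the exact Bayesian optimum.

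Two of our techniques have earlier sources. Comparing two actions by exchanging their order is classical for bandits (Berry and Fristedt 1985); here it must accommodate services, rejections and an empty queue. The constant in Proposition 7 is the reciprocal of the number that Lorden (1977) introduced for one-sided sequential tests. We derive it through a running-minimum representation of the kind studied by Bank and El Karoui (2004).

## 3. Model

Customers arrive at rate $\lambda$ to a first-in-first-out $M/M/1$ queue with service rate $\mu$. The system holds at most $K\in\{2,3,\dots,\infty\}$ customers. Everyone values service at $R>0$. A customer is patient with probability $q$ and then has delay cost rate $c_L>0$. Otherwise the rate is $c_H>c_L$. Revenues are discounted at rate $\beta>0$. Put
$$\ell=\frac{c_L}{\mu},\qquad d=\frac{c_H-c_L}{\mu},\qquad D=\beta+\mu,\qquad\gamma=\frac{\mu}{D}.$$

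At queue length $1\le n<K$ the provider has three actions. She may *price high* at $P_H(n)=R-n\ell$, which only patient customers accept. She may *price low* at $P_L(n)=P_H(n)-nd$, which all accept. Or she may *reject*. She charges $R$ when $n=0$ and must reject when $n=K$.

She observes lost sales but not types, so only high offers carry information about $q$. A value of $q$ is a *scenario*. A *belief* is a probability measure $\Pi$ on $(0,1)$. A *two-point prior* puts mass $\alpha$ on $q_o$ and $1-\alpha$ on $q_p$, where $0<q_p<q_o<1$.

## 4. Analysis of a General Buffer System

All proofs are in the appendix.

### 4.1. Optimal Pricing When the Scenario Is Known

For the first result, let $c/\mu$, a customer's delay cost per service time, have any distribution function $F$ on $(0,\infty)$. The price $R-n\theta$ then sells with probability $F(\theta)$. Define
$$G(y)=\max_{\theta\ge0}F(\theta)(y-\theta),\qquad H_n(x)=nG(x/n)\quad(1\le n<K),$$
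with $H_0(x)=x$ and $H_K=0$. The optimal values satisfy
$$Dv_n=\mu v_{n-1}+\lambda H_n(x_n),\qquad x_n:=R+v_{n+1}-v_n,\qquad v_{-1}:=v_0.\tag{2}$$

With two types and $q\in[0,1]$, let $z_n(q)=x_n-n\ell$ be the net margin on a high sale. Set $z_K=-\infty$ if $K<\infty$, and define
$$n_h(q)=\min\{n\ge1:(1-q)z_n(q)\le nd\},\qquad n_r(q)=\min\{n\ge1:z_n(q)\le0\}.$$

**Proposition 1.** *For every $F$, every $K$ and all parameter values, $0<x_n\le R$, and $x_n/n$ is strictly decreasing on $1\le n<K$. Hence the optimal fraction of customers admitted is nonincreasing in $n$. With two types, $n_h\le n_r\le\lceil R/\ell\rceil$, and it is optimal to price low for $n<n_h$, price high for $n_h\le n<n_r$, and reject for $n\ge n_r$.*

The quantity $x_n/n$ is the net value of an admission per unit of delay. It determines the optimal action, and it is monotone even when $v_n$ is not concave. The thresholds of different scenarios are ordered as follows.

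**Proposition 2.** *With two types, $n_r(q)$ is nonincreasing in $q$, and $n_h(q)\le n_r(1)\le n_r(q')$ for all $q,q'\in[0,1]$.*

### 4.2. Optimal Pricing When the Scenario Is Unknown

From now on there are two types. Extend the optimal value $V_n(\Pi)$ homogeneously to finite measures, and write $|\Pi|$ for total mass. The unnormalized posteriors after a sale and a lost sale are $\Pi^+(dq)=q\,\Pi(dq)$ and $\Pi^-(dq)=(1-q)\,\Pi(dq)$. The three actions have values
$$
\begin{aligned}
A^L_n(\Pi)&=|\Pi|P_L(n)+V_{n+1}(\Pi),\\
A^H_n(\Pi)&=|\Pi^+|P_H(n)+V_{n+1}(\Pi^+)+V_n(\Pi^-),\\
A^R_n(\Pi)&=V_n(\Pi).
\end{aligned}
$$
Let $W_n$ be their maximum, except that $W_0=A_0^L$ and $W_K=A_K^R$. The Bellman equation is
$$(D+\lambda)V_n=\mu V_{n-1}+\lambda W_n,\qquad V_{-1}:=V_0.\tag{3}$$
Value iteration converges uniformly over queue lengths and beliefs. It preserves subadditivity and weak continuity in $\Pi$, so $V_n$ has both properties. Also, $0\le V_n\le|\Pi|\lambda R/\beta$.

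#### 4.2.1. The Zone Structure

**Proposition 3.** *Let $\Pi$ be a belief carried by $Q\subset(0,1)$. Put $k_h=\max_{q\in Q}n_h(q)$ and $k_r=\min_{q\in Q}n_r(q)$, so that $k_h\le k_r$.*

1. *For $k_h\le n<K$, pricing high is at least as good as pricing low.*
2. *For $1\le n<k_r$, pricing high is strictly better than rejecting.*
3. *If in addition $\beta R\le c_L$ and $\lambda\int q\,d\Pi\le\mu$, there is a $k(\Pi)\le k_h$ such that pricing low is optimal for $n<k(\Pi)$ and pricing high is optimal for $k(\Pi)\le n<k_r$.*

Parts 1 and 2 need no parameter restriction. They show that pricing high is optimal throughout $k_h\le n<k_r$, whatever the belief on $Q$. At other queue lengths the choice is between pricing high and just one alternative.

AA's Observation 2 states more broadly that the Bayesian policy follows the two scenarios wherever they agree. Their Observation 1 states that $n_h(q)$ is nonincreasing. Neither statement holds in general.

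**Proposition 4.** *For $K=\infty$, each of the following occurs for some parameter values and some $0<q_p<q_o<1$.*

1. *At $n=2$, rejecting is uniquely optimal in both scenarios, but pricing high is uniquely optimal for some $\alpha$.*
2. *At $n=1$, pricing low is uniquely optimal in both scenarios, but pricing high is uniquely optimal for some $\alpha$.*
3. *$n_h(q_p)<n_h(q_o)$.*

Information gathered at one queue length is useful at all others. The provider may therefore experiment where it is cheap to do so, even if the scenarios agree there. In parts 1 and 2 the optimal action changes at least twice as $\alpha$ increases.

#### 4.2.2. The Belief Threshold

A threshold does govern whether the provider experiments at all. Write $v^0$ and $z^0$ for the values and margins at $q=0$, and let $N=n_h(0)$. Let $\pi^0$ price low for $n<N$ and reject otherwise. This is the best policy that never prices high, and it earns $v^0$ in every scenario.

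Define the *advantage* of an action as its expected revenue plus the expected change in $v^0$, less the same quantity for $\pi^0$. Pricing low and rejecting have nonpositive advantages. Pricing high has advantage
$$a_n(q)=\begin{cases}nd-(1-q)z^0_n,&1\le n<N,\\ qz_n^0,&N\le n<K.\end{cases}$$
By Dynkin's formula, any policy started at $n$ in scenario $q$ earns
$$v_n^0+\mathbb E_q\sum_ie^{-\beta t_i}\,(\text{advantage of the action taken at arrival time }t_i).\tag{4}$$
Define the *critical fraction*
$$\underline q=\begin{cases}0,&z_N^0>0,\\ 1-(N-1)d/z^0_{N-1},&z_N^0\le0.\end{cases}$$
By Proposition 1, all $a_n(q)$ are nonpositive exactly when $q\le\underline q$. Otherwise $a_{N-1}(q)$ or $a_N(q)$ is positive. Thus (4) gives $v_0(q)=v_0^0$ if and only if $q\le\underline q$.

Let $\mathcal S=\{\Pi:V_0(\Pi)=v^0_0\}$. These are the beliefs at which a provider with an empty system can optimally forgo experimentation.

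**Proposition 5.** *The set $\mathcal S$ is closed and convex.*

1. *Suppose $\Pi((\underline q,1))>0$. If $z_N^0\ge0$ or $\Pi((0,\underline q))=0$, then $\Pi\notin\mathcal S$.*
2. *Suppose $z_N^0<0$ and $\Pi((0,\underline q))>0$. After sufficiently many consecutive lost sales, pricing high is strictly suboptimal at every queue length.*
3. *For two-point priors with $q_p<\underline q<q_o$ and $z_N^0<0$, there is an $\alpha^*\in(0,1)$ such that the prior lies in $\mathcal S$ if and only if $\alpha\le\alpha^*$.*

For $K=2$, the only place to experiment is $n=1$, and part 3 reduces to AA's Proposition 3.

## 5. Price Convergence Under an Optimal Bayesian Policy

Start the system empty and fix any stationary optimal policy. Say that *prices converge* in scenario $q$ if, from some time on, every action taken is optimal for $q$ at the current queue length.

**Proposition 6.** *Let $K$ and the prior $\Pi$ be arbitrary, and let the true scenario $q\in(0,1)$ lie in the support of $\Pi$. If $q\le\underline q$, prices converge almost surely. If $q>\underline q$, prices converge almost surely if and only if*
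$$z_N^0\ge0\qquad\text{or}\qquad\Pi((0,\underline q))=0.\tag{5}$$

Checking (5) requires solving only the problem in which all customers are impatient.

AA organize their convergence cases by whether some queue length has belief-independent high pricing. That property is sufficient for complete learning, but it is not necessary, because the queue length at which the provider experiments can move with her belief. The proof of Proposition 4(1) ends with such an example.

We next quantify incomplete learning for two-point priors. Define the cost of the cheapest experiment, the gain from knowing that the scenario is optimistic, and a statistical constant:
$$C=\min_{1\le n<K}\{-a_n(q_p)\},\qquad B=v_0(q_o)-v^0_0,$$
$$\kappa=\exp\Big(\sum_{j\ge1}\frac1j\sum_{i=0}^j\binom ji\min\big\{q_p^i(1-q_p)^{j-i},\,q_o^i(1-q_o)^{j-i}\big\}\Big).$$

**Proposition 7.** *Let $\beta\downarrow0$ with the other parameters fixed. Assume that $\underline q$ stays in a compact subset of $(q_p,q_o)$ and that $z_N^0$ stays below a negative constant. Then $C/B=\Theta(\beta)$ and*
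$$\alpha^*=(1+o(1))\,\kappa C/B.$$
*For fixed $\alpha\in(0,1)$, the probability $p_\beta$ that prices fail to converge in scenario $q_o$ satisfies*
$$\frac{1-q_o}{1-q_p}-o(1)\le\frac{\alpha B}{(1-\alpha)\kappa C}\,p_\beta\le1+o(1).$$

For $K=2$, AA bound this probability in terms of $\alpha^*$, which they define implicitly. Proposition 7 supplies the size of $\alpha^*$, for any buffer.

## 6. Concluding Remarks

Three features of the model hold for every buffer size: nested thresholds under known demand, high pricing wherever all scenarios call for it, and the convergence criterion (5). Agreement of the scenarios on an uninformative action does not carry over to the Bayesian policy.

We have not determined the Bayesian policy in every state. It remains open whether there is a single belief threshold at each queue length where two scenarios disagree. It is also open whether the rejection states at a fixed belief always form an interval. Our Bayesian results concern two customer types, and extending (5) to more types is a natural next step.

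## Appendix. Proofs

Sequences are indexed by $0\le n<K$. Given nondecreasing functions $H_n$ with $H_K=0$, define
$$(\mathcal Ly)_n=Dy_n-\mu y_{n-1}+\lambda H_n(y_n)-\lambda H_{n+1}(y_{n+1}),\qquad y_{-1}:=0.$$

**Lemma 1.** *Suppose $y\ge y'$ on a finite interval $I=\{i,\dots,j\}$, and $y\le y'$ at $i-1$ and $j+1$ whenever these indices exist. Then $\sum_I(\mathcal Ly-\mathcal Ly')\ge\beta\sum_I(y-y')$.*

*Proof.* Put $w=y-y'$ and $e_n=H_n(y_n)-H_n(y'_n)$. The left side telescopes to
$$\beta\textstyle\sum_Iw+\mu w_j-\mu w_{i-1}+\lambda e_i-\lambda e_{j+1}.$$
Each of the last four terms is nonnegative. ∎

### Proof of Proposition 1

Differencing (2) gives $\mathcal Lx=(DR,\beta R,\beta R,\dots)$. The sequence $x$ is bounded. If $K=\infty$, then $H_n(x_n)\le x_n^+F(x_n/n)\to0$, so $v_n\to0$ and $x_n\to R$.

Any maximal interval on which $x\le0$ is therefore finite. Lemma 1, applied to the pair $(0,x)$, would give $\sum_I\mathcal Lx\le0$ there, which is false. Hence $x>0$.

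Likewise, a maximal interval on which $x>R+\varepsilon$ is finite. The constant sequence $R+\varepsilon$ satisfies $\mathcal L(R+\varepsilon)>\mathcal Lx$, because $H_n(R+\varepsilon)$ is nonincreasing in $n$. Lemma 1 excludes such an interval, so $x\le R$.

Now suppose $x_n/n\le x_{n+1}/(n+1)$ for some $n\ge1$. Put $\theta=x_n/n>0$ and $y_j=\theta j$. For $j\ge1$,
$$f_j:=(\mathcal Lx-\mathcal Ly)_j=\beta R+\lambda G(\theta)-\mu\theta-\beta\theta j,$$
except that $\lambda KG(\theta)\ge0$ is subtracted at $j=K-1$ when $K<\infty$. Thus $f_j$ is strictly decreasing.

Let $I$ be the longest interval ending at $n$ on which $x\le y$. It excludes $0$, since $x_0>0$. Let $I'$ be the longest interval starting at $n+1$ on which $x\ge y$. It is finite, since $x\le R$. Lemma 1 gives $\sum_If\le0\le\sum_{I'}f$, which contradicts the strict decrease of $f$.

Finally, if $\theta,\theta'$ attain $G(y),G(y')$ with $y>y'$, adding the two optimality inequalities gives $F(\theta)\ge F(\theta')$. With two types, the three actions yield $z_n-nd$, $qz_n$ and $0$. The remaining claims follow because $z_n/n$ is strictly decreasing and $z_n\le P_H(n)$. ∎

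### Supersolutions

Let $h_n^q(z)=\max\{z-nd,qz,0\}$ for $1\le n<K$, with $h_0^q(z)=z$ and $h_K^q=0$. Let $\mathcal L^q$ be the operator above with $h^q$ in place of $H$. Then
$$\mathcal L^qz(q)=r,\qquad r_0:=DR,\qquad r_n:=\beta P_H(n)-\mu\ell\quad(n\ge1).\tag{6}$$
Call $\zeta$ a *$q$-supersolution* if $\zeta\ge0$ and $\mathcal L^q\zeta\ge r$.

**Lemma 2.** *(a) The positive part $z(q)^+$ is a $q$-supersolution, and every $q$-supersolution dominates $z(q)$.*

*(b) If $q<1$ and $n_h(q)\le k<K$, there is a $q$-supersolution with $(1-q)\zeta_n\ge nd$ for $n<k$ and $(1-q)\zeta_n\le nd$ for $n\ge k$.*

*Proof.* (a) For $n<n_r$ we have $(\mathcal L^qz^+)_n=r_n$. At $n=n_r<K$, (6) gives
$$r_n\le-\mu z_{n-1}=(\mathcal L^qz^+)_n<0.$$
For larger $n$, $r_n<0=(\mathcal L^qz^+)_n$. For domination, a maximal interval on which $z>\zeta$ would be finite and would contradict Lemma 1.

(b) Replace $R$ by $R'\ge R$. The margin $z_k$ is continuous in $R'$, and $(1-q)z_k\le kd$ at $R'=R$. By (6) and $x_{k-1}>0$,
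$$Dz_k+\lambda h_k^q(z_k)\ge\beta R'-Dk\ell,$$
so $z_k\to\infty$ with $R'$. Choose $R'$ with $(1-q)z_k=kd$, and take $\zeta=z^+$ for that reward. Proposition 1 gives the required inequalities. Part (a) gives the supersolution property, because $r$ increases with the reward. ∎

### Proof of Proposition 2

Since $h^q_n$ is nondecreasing in $q$, so is $v_n(q)$. By (2), $v_{n+1}\ge\gamma v_n$, with equality for $n\ge n_r-1$. If $q<q'$ and $n=n_r(q')-1$, then
$$z_n(q)\ge P_H(n)-(1-\gamma)v_n(q)\ge P_H(n)-(1-\gamma)v_n(q')=z_n(q')>0.$$
Hence $n_r(q)\ge n_r(q')$.

Next let $k=n_r(1)$. We may assume $k<K$ and $q<1$. Put $s=kd/(1-q)$ and $\zeta=z(1)^++s$. For $n<K$,
$$h^q_n(\zeta_n)-h_n^1(z_n(1)^+)=s-d\min(n,k),$$
which is nonnegative and nonincreasing. Therefore $\mathcal L^q\zeta\ge\mathcal L^1(z(1)^+)\ge r$. Lemma 2(a) gives $z_k(q)\le s$, that is, $n_h(q)\le k$. ∎

### Proof of Proposition 3

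**Part 1.** Put $k=k_h$ and assume $k<K$. By weak continuity it suffices to treat measures on a fixed finite subset of $Q$. For each $q$ in that subset, take $\zeta(q)$ from Lemma 2(b), using the same $k$. Define
$$Y_n(\Pi)=A_n^L(\Pi)-A_n^H(\Pi)+nd|\Pi|=|\Pi^-|P_H(n)+V_{n+1}(\Pi)-V_{n+1}(\Pi^+)-V_n(\Pi^-).$$
We show that every iterate of (3) satisfies
$$Y_n(\Pi)\le\int\zeta_n\,d\Pi^-\qquad\text{for all such }\Pi\text{ and all }0\le n<K.\tag{7}$$
In the limit, (7) gives $Y_n\le nd|\Pi|$ for $n\ge k$, which is the claim.

Start from $V_n(\Pi)=|\Pi|\sum_{j\ge n}P_H(j)^+$. This function is subadditive and has $Y\le0$. Suppose a subadditive $V$ satisfies (7), and let $Y'$ belong to the next iterate. With $Y_{-1}=0$, substitution in (3) gives
$$(D+\lambda)Y'_n(\Pi)\le|\Pi^-|r_n+\mu Y_{n-1}(\Pi)+\lambda(J_1+J_2),\tag{8}$$
where, with $m=n+1$,
$$J_1=A^L_n(\Pi^-)+nd|\Pi^-|-W_n(\Pi^-),\qquad J_2=W_m(\Pi)-W_m(\Pi^+)-V_m(\Pi^-).$$
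For $n\ge1$, (8) is an identity. For $n=0$ it uses $V_0(\Pi)\le V_0(\Pi^+)+V_0(\Pi^-)$.

For $n<k$, the bound $W_n\ge A_n^L$ gives $J_1\le nd|\Pi^-|$. For $n\ge k$, the bound $W_n\ge A_n^H$ gives $J_1\le Y_n(\Pi^-)\le\int(1-q)\zeta_n\,d\Pi^-$. By the choice of $\zeta$, both bounds read
$$J_1\le\int[\zeta_n-h_n^q(\zeta_n)]\,d\Pi^-.$$

To bound $J_2$, note that $A_m^H(\Pi)-V_m(\Pi^-)=A^L_m(\Pi^+)+md|\Pi^+|$. Take an action that attains $W_m(\Pi)$, and bound $W_m(\Pi^+)$ below by the same action.

- If it is rejection, which includes the case $m=K$, then $J_2\le0$ by subadditivity.
- If it is the high price, then $J_2\le Y_m(\Pi^+)\le\int q\zeta_m\,d\Pi^-$.
- If it is the low price, then $J_2\le Y_m(\Pi)-md|\Pi^-|\le\int(\zeta_m-md)\,d\Pi^-$.

In all cases $J_2\le\int h_m^q(\zeta_m)\,d\Pi^-$. Inserting these bounds in (8) and using $\mathcal L^q\zeta\ge r$ proves (7) for $Y'$.

**Part 2.** Define
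$$Z_n(\Pi)=|\Pi|P_H(n)+V_{n+1}(\Pi)-V_n(\Pi),\qquad U_n(\Pi)=|\Pi|P_H(n)-(1-\gamma)V_n(\Pi).$$
Then $Z_n\ge U_n$, because $V_{n+1}\ge\gamma V_n$. Subadditivity gives $A^H_n(\Pi)-A_n^R(\Pi)\ge Z_n(\Pi^+)$. It therefore suffices to show that $Z_n>0$ for $n\le m:=k_r-1$ and all nonzero measures carried by $Q$.

If $n_r(q)=k_r$, then $P_H(m)-(1-\gamma)v_m(q)=z_m(q)>0$. Every other $q\in Q$ is smaller, by Proposition 2, and so satisfies $P_H(m)-(1-\gamma)v_m(q)>0$ as well. Since $V_m(\Pi)\le\int v_m\,d\Pi$, we get $U_m>0$.

Let $j$ be the least $n\ge0$ such that $n=m$ or $r_{n+1}\le0$. The definitions give
$$D(U_n-U_{n+1})=\beta Z_n-|\Pi|r_{n+1}.$$
For $j\le n<m$ this yields $\mu U_n\ge DU_{n+1}$. Hence $Z_n\ge U_n>0$ for $j\le n\le m$.

For $n<j$ we have $r_n>0$. With $Z_{-1}=0$, (3) gives
$$(D+\lambda)Z_n=|\Pi|r_n+\mu Z_{n-1}+\lambda\big[|\Pi|P_H(n)+W_{n+1}-W_n\big].$$
If $W_n=A_n^L$ or $W_n=A^R_n$, the bound $W_{n+1}\ge V_{n+1}$ shows that the bracket is at least $0$ or $Z_n(\Pi)$, respectively. If $W_n=A_n^H$, the bound $W_{n+1}\ge A^H_{n+1}$ shows that it is at least $Z_{n+1}(\Pi^+)+Z_n(\Pi^-)$.

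Let $M<\infty$ be the supremum of $\max\{-Z_n(\Pi),0\}$ over $n\le j$ and beliefs on $Q$. For $n<j$ we obtain
$$(D+\lambda)Z_n(\Pi)\ge[r_n-(\mu+\lambda)M]\,|\Pi|.$$
Thus $(D+\lambda)M\le(\mu+\lambda)M$, so $M=0$. The same inequality now gives $Z_n>0$.

**Part 3.** Fix $\Pi$. Put $\Delta_n=A^L_n(\Pi)-A^H_n(\Pi)$, with $\Delta_K=0$. Apply (8) at the fixed point. We have $J_1\le nd|\Pi^-|$. We also have $J_2\le\Delta_{n+1}^++(n+1)d|\Pi^+|$, by using the low price at $\Pi^+$ in the two nonrejection cases above. Hence, for $n\ge1$,
$$(D+\lambda)\Delta_n\le\mu\Delta_{n-1}+\lambda\Delta_{n+1}^++|\Pi^-|r_n-d(\beta n+\mu-\lambda|\Pi^+|).$$
The last two terms are nonpositive by assumption. If $\Delta_j\le0$, the finite number $M=\sup_{n>j}\Delta_n^+$ satisfies $(D+\lambda)M\le(\mu+\lambda)M$, so $M=0$. Take $k(\Pi)$ to be the first $j\ge1$ with $\Delta_j\le0$, and apply parts 1 and 2. ∎

### Proof of Proposition 5

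The function $V_0$ is convex, continuous and at least $v^0_0$. So $\mathcal S$ is closed and convex.

**Part 1.** By (4), it suffices to find a deviation from $\pi^0$ with positive expected advantage. If $z_N^0>0$, price high once at $N$.

Otherwise $N\ge2$, because $\underline q<1$, and $a_{N-1}(q)=(q-\underline q)z^0_{N-1}$. If $\Pi((0,\underline q))=0$, price high once at $N-1$.

If $z_N^0=0$, high offers at $N$ have zero advantage. Make $j$ of them, with $j$ so large that $j$ straight sales raise the posterior mean above $\underline q$. On that event, price high once at $N-1$.

**Part 2.** Choose $0<q_1\le q_2<q_3<\underline q$ with $\Pi([q_1,q_2])>0$, and let $q\le q_3$. For $n<N$ we have $a_n(q)\le-(\underline q-q_3)z_n^0$. For $N\le n<K$ we have $a_n(q)\le qz_N^0$. So there is a $\delta>0$ with $a_n(q)\le-\delta q$ for all $n$. In every scenario, $a_n(q)\le Nd$.

Consider a policy that prices high immediately at the measure $(1-q)^j\Pi(dq)$. Its total expected advantage is at most
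$$-\delta q_1(1-q_2)^j\,\Pi([q_1,q_2])+Nd(1+\lambda/\beta)(1-q_3)^j.$$
This is negative for large $j$, whereas $\pi^0$ has total advantage zero.

**Part 3.** The priors in $\mathcal S$ form a closed interval containing $\alpha=0$. By part 1 it excludes $1$. By part 2 it contains some $\alpha>0$. ∎

### Proof of Proposition 4

Values at each fixed queue length are continuous in the parameters, so strict preferences survive small perturbations.

**Part 1.** Take $\lambda=\mu=\beta=1$, $R=16$, $c_H=8$, $c_L=7$, $q_p=1/2$ and $q_o=9/10$. Substitution in (2) verifies
$$v^0=(12,8,4,2,\dots),\qquad z_1^0=5,\qquad z^0_2=0,\qquad N=2,\qquad\underline q=4/5.$$
Thus $z(q_p)=z^0$. Also $n_r(q_o)\le2$ and $v_2(q_o)>4$, so $z_2(q_o)=2-v_2(q_o)/2<0$.

Fix a small $\alpha>0$. By continuity, pricing low is uniquely optimal at $n=1$ and is strictly worse than rejecting at $n=2$. If rejecting were optimal at $n=2$, the prior would lie in $\mathcal S$, contrary to Proposition 5(1). So pricing high is uniquely optimal there.

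Now raise $c_L$ slightly. This preference persists, while $z_2(q_p)=z_2^0<0$ and $z_2(q_o)<0$. Part 1 follows.

If instead we lower $c_L$ slightly, then $z_N^0>0$ and (5) holds. Yet pricing high is suboptimal at $n=1$ under $q_p$, and at every $n\ge2$ under $q_o$. This is the example promised in §5.

**Parts 2 and 3.** Take $\beta=\mu=c_L=1$ and $\lambda=98$. Let $\hat z(q)$ denote the margins when $d$ is so large that pricing low is never used for $n\ge1$. Put $\varphi(q)=(1-q)\hat z_1(q)$.

If $d\ge\varphi(q)$, Proposition 1 gives $(1-q)\hat z_n(q)\le nd$ for all $n\ge1$. Then $z(q)=\hat z(q)$ and $n_h(q)=1$. Conversely, $n_h(q)=1$ implies $z(q)=\hat z(q)$ and $d\ge\varphi(q)$. So pricing low is uniquely optimal at $n=1$ when $d<\varphi(q)$.

Direct calculation gives $\hat z_n(0)=R(1-0.98\cdot2^{-n})-n$. Take $R=3200/751$, so that $\hat z_4(0)=0<\hat z_3(0)$. For $q>0$ we have $n_r(q)\le4$ and $v_4(q)>v_4(0)$, so $\hat z_4(q)<0$.

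For small $q$, (6) is a nonsingular linear system in $\hat z_0,\dots,\hat z_3$. Its first two equations are
$$100\hat z_0-98q\hat z_1=2R,\qquad2\hat z_1-\hat z_0+98q(\hat z_1-\hat z_2)=R-2.$$
At $q=0$ we have $\hat z_2-\hat z_1>0.04$ and $0<\hat z_1<1.2$. Differentiating gives
$$\varphi'(0)=49(\hat z_2-\hat z_1)-0.51\hat z_1>0.$$

Fix a small $q_1>0$ with $\varphi(q_1)>\varphi(0)$. Raise $R$ slightly, so that this inequality persists and $\hat z_4(0)>0>\hat z_4(q_1)$. Choose $q_p\in(0,q_1)$ with $\hat z_4(q_p)>0$ and $0<\varphi(q_p)<\varphi(q_1)$. Set $d=\varphi(q_p)$. Then $n_h(q_p)=1<n_h(q_1)$, which proves part 3.

Since $\varphi(1)=0$, some $q_o\in(q_1,1)$ has $\varphi(q_o)=d$. Moreover, $\hat z_4(q_o)\le\hat z_4(q_1)<0$. Both scenarios are indifferent between the two prices at $n=1$, and they strictly disagree at $n=4$.

The regret $\rho_n(\Pi)=\int v_n\,d\Pi-V_n(\Pi)$ is superadditive. For $0<\alpha<1$, indifference gives
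$$A_1^L(\Pi)-A_1^H(\Pi)=\rho_2(\Pi^+)+\rho_1(\Pi^-)-\rho_2(\Pi)\le\rho_1(\Pi^-)-\rho_2(\Pi^-).$$
From $n=1$, pricing low until the time $\sigma$ at which the queue reaches $2$ is optimal in both scenarios and leaves the belief unchanged. Hence $\rho_1\le\mathbb E[e^{-\beta\sigma}]\rho_2$.

Also $\rho_2(\Pi^-)>0$. Indeed, a policy optimal for $q_p$ from $n=2$ must price high at $n=4$ after two immediate sales. That history has positive probability under $q_o$, where the action is strictly suboptimal.

Thus $A_1^L<A_1^H$, and Proposition 3(2) excludes rejection. Fix $\alpha=1/2$ and lower $d$ slightly. Pricing high remains uniquely optimal at this belief, while both scenarios now strictly prefer pricing low. ∎

### Proof of Proposition 6

Let $T$ be the total number of high offers. All statements below hold almost surely in scenario $q$.

On $\{T=\infty\}$ the posterior converges weakly to $\delta_q$, because Bernoulli posteriors are consistent at every point of the prior's support (Freedman 1963). Once the posterior mean exceeds $q/2$, boundedness of $V$ makes rejection uniquely optimal above a fixed queue length. At the finitely many remaining queue lengths, the action values converge to those of scenario $q$. So prices converge.

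On $\{T<\infty\}$, let $\Pi'$ be the final belief. Let $n$ be the first queue length at which the policy does not price low under $\Pi'$. Pricing low is never optimal at large queue lengths, so the queue returns to $0$, and arrivals find it at $n$, infinitely often. The action at $n$ must therefore be rejection.

Started empty at $\Pi'$, the policy thus never prices high. Hence $\Pi'\in\mathcal S$, and the policy earns $v_0^0$ in every scenario. Its actions at $0,\dots,n$ are all optimal for $q$ if and only if $v_0(q)=v^0_0$, that is, $q\le\underline q$.

This proves the first claim. It also shows that for $q>\underline q$, prices converge exactly when $T=\infty$.

Let $q>\underline q$. Every posterior has the same null sets as $\Pi$. Under (5), Proposition 5(1) shows that no posterior lies in $\mathcal S$, so $T=\infty$. If (5) fails, Proposition 5(2) gives a $j$ with $\mathbb P_q(T\le j)\ge(1-q)^j>0$. ∎

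### Proof of Proposition 7

Subscripts $p$ and $o$ refer to the two scenarios. Implied constants do not depend on $\beta$.

*Orders of magnitude.* We have $2\le N\le\bar n:=\lceil R/\ell\rceil$ and
$$\min\{(\underline q-q_p)d,\ q_p|z_N^0|\}\le C\le R.$$
The minimum defining $C$ is attained at some $n^\circ\le N$. Under $q_o$, each high offer at $N-1$ has advantage at least $(q_o-\underline q)d$, so $B=\Theta(1/\beta)$ by (4).

Proposition 1 gives $0\le v_n-v_{n+1}\le R$, and values decay geometrically beyond $\bar n$. Therefore $v_n(q_o)-v_n^0$ equals $B+O(1)$ for $n\le\bar n+1$, and is at most $B+O(1)$ for all $n$.

*A stopping inequality.* Let $\Lambda_i$ be the likelihood ratio of $q_o$ to $q_p$ after $i$ responses, and let $m_j=\min_{0\le i\le j}\Lambda_i\le1$. Spitzer's (1956) identity for the random walk $-\log\Lambda_i$ states that
$$\sum_{j\ge0}\mathbb E_pm_j=\exp\sum_{j\ge1}\frac1j\,\mathbb E_p\min(1,\Lambda_j)=\kappa.$$
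This is finite, because $\mathbb E_p\Lambda_j^{1/2}$ decays geometrically. Put $\varepsilon_M=\sum_{j\ge M}\mathbb E_pm_j$, so that $\varepsilon_M\to0$.

For a possibly randomized stopping time $\tau\ge1$, a change of measure and the strong Markov property give
$$\kappa\,\mathbb P_o(\tau<M)=\mathbb E_p\Big[\sum_{j\ge\tau}\min_{\tau\le i\le j}\Lambda_i;\ \tau<M\Big]\ge\kappa-\mathbb E_p(\tau\wedge M)-\varepsilon_M.$$
Hence
$$\kappa\,\mathbb P_o(\tau\ge M)\le(1+\varepsilon_M)\,\mathbb E_p(\tau\wedge M).\tag{9}$$
Let $\tau_-=\min\{i:\Lambda_i<1\}$. Then $m_j=1$ for $j<\tau_-$, and $m_j=\min_{\tau_-\le i\le j}\Lambda_i$ afterwards. The same calculation with $M=\infty$ is therefore exact:
$$\kappa\,\mathbb P_o(\tau_-=\infty)=\mathbb E_p\tau_-.\tag{10}$$

*Lower bound on the threshold.* Suppose pricing high is optimal at some queue length when the odds are $\omega=\alpha/(1-\alpha)$. Represent discounting as independent killing at rate $\beta$. Let $\tau\ge1$ count the high offers before killing. It is a randomized stopping time for the sequence of responses.

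The total expected advantage is at most $-C\,\mathbb E_p(\tau\wedge M)$ under $q_p$. Under $q_o$ it is at most $O(M)+B\,\mathbb P_o(\tau\ge M)$. Optimality makes the belief-weighted sum nonnegative, so (9) gives
$$C\le\omega\big[O(M)+(1+\varepsilon_M)B/\kappa\big].$$
Let $\beta\to0$ and then $M\to\infty$. Uniformly over queue lengths,
$$\text{pricing high is optimal only if }\ \omega\ge(1-o(1))\,\kappa C/B.\tag{11}$$
For every $\alpha>\alpha^*$, pricing high is optimal somewhere. So the odds $\omega^*=\alpha^*/(1-\alpha^*)$ obey the same lower bound.

*Upper bound on the threshold.* Fix $\eta>0$. Take $\omega=(1+\eta)\kappa C/B$ and $M=\lceil\beta^{-1/2}\rceil$. Follow $\pi^0$, except for pricing high at $n^\circ$ until $\tau_-\wedge M$ offers have been made. Then use the optimal policy for $q_o$ if $\tau_->M$, and $\pi^0$ otherwise.

The policy for $q_o$ sells only at positive prices, and $\mathbb P_p(\tau_->M)$ decays geometrically in $M$. So the total expected advantage under $q_p$ is at least
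$$-C\,\mathbb E_p\tau_--(\lambda R/\beta)\,\mathbb P_p(\tau_->M)=-C\,\mathbb E_p\tau_--o(1).$$
Making $M$ offers takes expected time $O(M)$. Under $q_o$ the total expected advantage is therefore at least
$$-O(M)+(B-O(1))\big[\mathbb P_o(\tau_-=\infty)-O(\beta M)\big].$$
Multiply this by $\omega=O(\beta)$ and add the previous bound. By (10), the sum is at least $\eta C\,\mathbb E_p\tau_--o(1)$, which is positive for small $\beta$. Hence $\omega^*<\omega$. Together with (11), this gives $\alpha^*\sim\omega^*\sim\kappa C/B$.

*The probability of incomplete learning.* Under $q_p$ we have $\Lambda_i\to0$, so (11) gives $T<\infty$ almost surely. By the proof of Proposition 6,
$$p_\beta=\mathbb P_o(T<\infty)=\mathbb E_p\Lambda_T=\frac{1-\alpha}{\alpha}\,\mathbb E_p\omega_T,$$
where $\omega_T$ denotes the final odds. The final belief lies in $\mathcal S$, so $\omega_T\le\omega^*$.

For small $\beta$ we have $\alpha>\alpha^*$, and thus $T\ge1$. The odds before the last offer satisfy (11). One response multiplies them by at least $(1-q_o)/(1-q_p)$. These two bounds on $\omega_T$ complete the proof. ∎
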